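\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{Fourier Extension with Unknown Smoothness:\\ A Multilevel Weighted Inverse and the Price of Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A weighted Fourier extension is as smooth as its weight prescribes, but the right weight depends on the unknown smoothness of the function. For bounded Lipschitz domains in any dimension, we combine weighted least-squares extensions of dyadic degrees into one linear method that is $L^2$-stable and preserves every Sobolev space $H^s$, $s\ge0$. We then determine what such adaptation must cost. For a nondecreasing log-convex sequence $(L_k)$, a linear extension can be within a factor $O(L_k)$ of the best $H^k$ extension for all $k\ge0$ if and only if $\sum L_k^{-1/(2k)}<\infty$. With suitable weights, our method attains every such sequence. We also show that $L^2$-stability costs exactly two Gevrey orders in the worst case, even for nonlinear methods. In particular, a stable linear method gives coefficients of size $\exp(-c|\ell|^{1/3})$ for every function analytic near the closed domain, and the exponent $1/3$ is sharp. From noisy uniform samples of a function in $H^s$ with unknown $s>d/2$, and a known noise level, the method returns an extension that is bounded in $H^s$ and approximates the function and its derivatives at the optimal rates.
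\end{abstract}

\section{Introduction}

Fourier extension represents a function on a domain $\Omega$ by a Fourier series on a larger box \cite{Boyd,Huy,AH,MH}. The representation is far from unique, and the usual truncated singular value decomposition selects one whose coefficients need not decay. Lyon \cite{Lyon} and Gruberger and Levin \cite{GL} obtained smooth extensions by weighting the coefficients; see \cite{BHA} for a recent application of weighted norms. Zhao, Wang, Yagola and Li \cite{ZWYL} cast this approach as a weighted generalized inverse and proved convergence of derivatives. Their starting question is whether the good extensions promised by the Sobolev extension theorem can be computed directly.

The obstacle, which they point out, is that the right weight describes the smoothness of the function and is unknown. Their convergence theorem needs a weight that is not stronger than the true one, and it controls the extension only in that weight. Exponential weights lead to adaptive error bounds on the original interval (see \cite{ZWL}), but our concern is the smoothness of the extension itself. For that purpose Copp\'e and Huybrechs \cite[\S3.2]{CH} proposed weights computed from residuals, with numerical evidence but no analysis. Two questions remain. Can one stable method give every function an extension as smooth as the function allows? If not, how much must be lost?

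Extension theory answers these questions only qualitatively. The operators of Seeley \cite{Seeley}, Stein \cite{Stein}, Rychkov \cite{Rychkov} and Rogers \cite{Rogers} preserve all Sobolev orders at once; see also \cite{LY}. They use exact data and the local geometry of the boundary, and these works do not determine how fast the norms must grow with the order. Sharp growth rates were found by Burenkov and Gorbunov \cite{BG} and Kalyabin \cite{Kal}, but for operators chosen separately for each order. Gevrey functions of order greater than one have extensions of the same order (see the survey \cite{Rainer}), but those theorems impose no $L^2$ bound.

In this paper we answer both questions for a bounded Lipschitz domain whose closure lies inside the box. Call an extension map $\E$ \emph{stable} if the Euclidean norm of the coefficients of $\E f$ is at most $C\|f\|_{L^2(\Omega)}$. We construct stable linear maps from weighted least-squares problems of degrees $1,2,4,\dots$, using no parametrization of the boundary. They satisfy one estimate for all nondecreasing weights simultaneously (Theorem~\ref{thm:main}), and they are optimal in two senses.

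First, let $(L_k)$ be nondecreasing and log-convex. A linear extension whose $H^k$ norm is at most $CL_k$ times the least possible one, for every function and every $k\ge0$, exists if and only if
\[
 \sum_{k\ge1}L_k^{-1/(2k)}<\infty
\]
(Theorem~\ref{thm:DC}). Thus $C^k(k!)^2$ and even $(k\log k)^{2k}$ are impossible, while $(k\log^{\beta}k)^{2k}$ is attained for each $\beta>1$.

Second, let $0<\sigma\le1$. A stable map, linear or not, can be bounded from the weight $\exp(c|\ell|^{\sigma})$ to some weight $\exp(c'|\ell|^{\rho})$ if and only if
\[
 1/\rho\ \ge\ 1/\sigma+2
\]
(Theorem~\ref{thm:gevrey}). One operator covers all cases of strict inequality; for equality our weights depend on $\sigma$. For analytic functions this is a cube-root barrier. It is in the spirit of the square-root barrier of Platte, Trefethen and Kuijlaars \cite{PTK}, but it concerns the extension and is present even when $f$ is known exactly on all of $\Omega$. To our knowledge both criteria are new.

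\subsection{Overview of the paper}
Section~2 shows that a fixed weight saturates, defines the multilevel method and proves the upper bounds, on the torus and on uniform grids together. Section~3 proves the two sharp criteria. Section~4 treats noisy uniform samples, and Section~5 concludes.

\section{Formulation of the Fourier extension as a multilevel weighted inverse}

\subsection{The weighted Fourier extension revisited}
Throughout, $\Omega$ is a Lipschitz domain with $\overline\Omega\subset(-\pi,\pi)^d$, viewed in $\TT^d=\RR^d/2\pi\ZZ^d$. For $d=1$ it is an interval. We write $|\cdot|$ for the maximum norm, $B(x,r)$ for the corresponding open cube, and $\br\ell=\max(1,|\ell|)$.

Let $G$ be either $\TT^d$ or the grid $\tau\ZZ^d/2\pi\ZZ^d$ with $\tau=2\pi/(2M+1)$. For the torus put $M=\infty$. A function on the grid is identified with its trigonometric interpolant with frequencies $|\ell|\le M$. We give $G$ its normalized invariant measure, and write $\|\cdot\|$ and $\|\cdot\|_Y$ for the norms of $L^2(G)$ and $L^2(Y)$, $Y\subset G$. Put
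\[
 X=\Omega\cap G,\qquad X_r=\{x\in G:\operatorname{dist}(x,X)<r\}.
\]
Let $\mathcal T_n$ be the space of functions on $G$ with frequencies $|\ell|\le n$, and let $P_N$ be the projection onto the high frequencies $\br\ell\ge N$.

A \emph{weight} is a nondecreasing function $h:[1,\infty)\to(0,\infty)$. Define
\[
 \|u\|_h^2=\sum_\ell h(\br\ell)^2|\hat u_\ell|^2,\qquad
 \|f\|_{h,X}=\inf\{\|u\|_h:\ u|_X=f\}.
\]
When the infimum is finite, it is attained by the weighted best-approximation solution of \cite{ZWYL}. So $\|f\|_{h,X}$ is what can be achieved when $h$ is known. For $h(x)=x^s$ we write $\|u\|_{H^s}$ and, on the torus, $\|f\|_{H^s(\Omega)}$. An \emph{extension map} satisfies $(\E f)|_\Omega=f$, and it is \emph{stable} if $\|\E f\|\le C\|f\|_\Omega$.

No fixed weight can gain even one derivative beyond what it prescribes.

\begin{proposition}\label{prop:sat}
Let $G=\TT^d$, $f(x)=e^{x_1}$ on $\Omega$, and let $h$ be any weight with $\|f\|_{h,\Omega}<\infty$. The extension $u$ of least norm $\|u\|_h$ has $\|\partial_1u\|_h=\infty$.
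\end{proposition}
\begin{proof}
Otherwise $\partial_1u-u$ has finite norm and vanishes on $\Omega$, so it is orthogonal to $u$ by minimality. Since $\operatorname{Re}\br{\partial_1u,u}_h=0$, this gives $u=0$, a contradiction.
\end{proof}

In the rest of this section we use only the following form of the interior cone condition. There are finitely many parallelepipeds
\[
 K=\Big\{\sum_{i=1}^d t_ia_i:\ 0\le t_i\le t_*\Big\},\qquad 0<t_*\le1,
\]
with linearly independent $a_i\in\ZZ^d$, such that
\begin{equation}\label{cone}
 \text{every $x\in\Omega$ satisfies $x+3K\subset\Omega$ for one of them.}
\end{equation}
Consequently there is $\kappa>0$, independent of $M$, such that
\begin{equation}\label{dens}
 \operatorname{meas}(X\cap B(x,r))\ge\kappa\operatorname{meas}(G\cap B(x,3r)),\qquad x\in X,\ 0<r\le1.
\end{equation}
Indeed, for $r\le C\tau$ it suffices to count $x$ itself, and otherwise one uses $x+crK$.

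\subsection{The multilevel method}
Let $n_j=2^j$, $j\ge0$. The method is determined by \emph{profiles} $W_j:[0,\infty)\to[1,\infty)$.

\medskip
\noindent\textbf{Assumption.}
\begin{itemize}
\item[(W1)] $W_j=1$ on $[0,1]$, and $W_j(t)/t$ is nondecreasing on $[1,\infty)$.
\item[(W2)] For each $x\ge1$, $W_j(n_j/x)$ is nondecreasing in $j$.
\item[(W3)] There is $t_0\ge1$ such that $\int_{t_0}^\infty t^{-2}\log W_j(t)\,dt\le\eta_0$ for all $j$.
\end{itemize}
Here $\eta_0>0$ depends only on $\Omega$: the next lemma will be used for finitely many values of $b$ determined by $\Omega$, and $\eta_0$ is chosen small enough for all of them. A single profile $W_j=W$ that satisfies (W1) and $\int_1^\infty t^{-2}\log W<\infty$ satisfies all three conditions. Note that (W3) implies $\log W_j(t)\le\eta_0\max(t,t_0)$.

Constants in the lemmas below depend on $\Omega$, $t_0$ and the parameters $a,b$ where these occur, but not on $j$ or $M$. The first lemma is Ingham's construction \cite{Ingham}.

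\begin{lemma}\label{lem:ingham}
Let $a,b\ge1$, $\eta_0\le1/(800b)$ and $Y(t)=(t+2)^aW_j(b(t+2))^2$. There is a probability measure $\varphi$ on $[0,1]$ such that $\Phi(s)=\int e^{-sy}\,d\varphi(y)$ satisfies
\[
 |\Phi(s)|\le C\,e^{\max(0,-\operatorname{Re}s)}/Y(|s|),\qquad s\in\mathbb C .
\]
\end{lemma}
\begin{proof}
By (W3) there is $t_1=t_1(a,b,t_0)\ge100$ with $\int_{t_1}^\infty t^{-2}\log Y\le1/100$. For each $i$ with $2^i\ge t_1$, take $N_i=\lceil\log Y(2^{i+1})\rceil$ copies of the uniform distribution on $[0,2e\,2^{-i}]$. Let $\varphi$ be the convolution of all of them. The total length is at most $2e(4/100+2/t_1)<1$.

The uniform distribution on $[0,r]$ has transform of modulus at most $e^{r\max(0,-\operatorname{Re}s)}\min(1,2/(r|s|))$. If $t_1\le2^i\le|s|<2^{i+1}$, the $N_i$ factors with index $i$ therefore gain $e^{-N_i}\le1/Y(|s|)$. For $|s|<2t_1$ use $Y(2t_1)\le e^{t_1}$.
\end{proof}

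Take $a=d+1$ and $b=5d$. Let $\beta_j$ be the image of $\varphi^{\otimes d}$ under $y\mapsto y/(5dn_j)$. On a grid, follow this map by rounding to the nearest grid point, which at most doubles $|y|$. Then $\beta_j$ is a probability measure on $G\cap B(0,\delta_j)$, where $\delta_j=1/(2dn_j)$. Put $S_ju(x)=\int u(x+y)\,d\beta_j(y)$. For $n_j\le M$ the Fourier multiplier $s_j$ of $S_j$ satisfies
\begin{equation}\label{mult}
 |s_j(\ell)-1|\le\tfrac12\quad(|\ell|\le n_j),\qquad |s_j(\ell)|\le C/W_j(\br\ell/n_j)\quad(|\ell|\le M).
\end{equation}
The first bound follows from the size of the support. On the torus the second follows from Lemma~\ref{lem:ingham}. On a grid, Poisson summation bounds $|s_j(\ell)|$ by the sum of the moduli of the torus multiplier at $\ell+(2M+1)k$, $k\in\ZZ^d$. These frequencies have norm at least $\max(|\ell|,n_j|k|)$, so the factor $(t+2)^{d+1}$ in $Y$ gives the bound.

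Now let $f\in L^2(X)$. At level $j$ we use the weight
\[
 m_j(x)=1/W_j(n_j/x)\le\min(1,x/n_j)
\]
and solve the regularized Fourier extension problem
\begin{equation}\label{tik}
 g_j=\operatorname*{arg\,min}_{g\in\mathcal T_{n_j}}\big(\|f-g\|_X^2+\|g\|_{m_j}^2\big),\qquad j\ge0.
\end{equation}
Put $g_{-1}=0$. For $n_j,n_J\le M$ define
\begin{equation}\label{method}
 v_j=S_j\big(\mathbf 1_{X_{\delta_j}}\,S_j^{-1}(g_j-g_{j-1})\big),\qquad \E_Jf=\sum_{j=0}^Jv_j ,
\end{equation}
where $S_j^{-1}$ is the inverse on $\mathcal T_{n_j}$. The map $\E_J$ is linear. The function $v_j$ equals $g_j-g_{j-1}$ on $X$ and vanishes on $G\setminus X_{2\delta_j}$. In particular $\E_Jf=g_J$ on $X$.

Gluing differences of successive approximants on shrinking neighbourhoods is an idea of Paw{\l}ucki and Ple\'sniak \cite{PP}, and the mask between two convolutions follows Rychkov \cite{Rychkov}. The feature that makes \eqref{method} work is that $m_j$ is very small at low frequencies.

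\subsection{Convergence analysis of the multilevel solution}
We need a function in the disc that is flat at $1$ and has rapidly decreasing Taylor coefficients. Functions of this kind go back to Carleson \cite{Carleson}.

\begin{lemma}\label{lem:flat}
Let $b\ge1$ and $\eta_0\le1/(800b)$. There is $\Psi(\zeta)=1+\sum_{k\ge1}\Psi_k\zeta^k$ such that
\[
 |\Psi_k|\le\frac{C}{k^2W_j(b\sqrt k)},\qquad
 |\Psi(\zeta)|\le\frac{C}{W_j(bt)}\quad\text{if }|\zeta|\le1\text{ and }|1-\zeta|\le1/t .
\]
\end{lemma}
\begin{proof}
Take $\Phi$ from Lemma~\ref{lem:ingham} with $a=8$, and put $\Psi(\zeta)=\Phi(s)/\Phi(1)$ with $s=(1+\zeta)/(1-\zeta)$, and $\Psi(1)=0$. We have $\Phi(1)\ge1/e$, $\operatorname{Re}s\ge0$ and $|s|+1\ge2/|1-\zeta|$. This proves the second bound.

For $k\ge1$, $\Phi(1)\Psi_k$ is the residue of $2\Phi(s)(s+1)^{k-1}(s-1)^{-k-1}$ at its only pole $s=1$. This function is $O(|s|^{-2})$ in each half-plane $\operatorname{Re}s\ge-\gamma$. Hence, for $\gamma\ge0$,
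\[
 |\Psi_k|\le C\int_{\operatorname{Re}s=-\gamma}\frac{e^\gamma}{Y(|s|)}\Big(1-\frac{4\gamma}{|s-1|^2}\Big)^{(k-1)/2}\frac{|ds|}{|s-1|^2}.
\]
Choose $e^\gamma=k^2W_j(b\sqrt k)$. Where $|s-1|^2\le k-1$, the middle factor is at most $e^{-2\gamma}$. Elsewhere $|s|+2\ge\sqrt k$, so $Y(|s|)\ge e^{2\gamma}$. Thus $|\Psi_k|\le Ce^{-\gamma}$.
\end{proof}

The next lemma is the central estimate. Although $\|q\|_{m_j}$ barely sees low frequencies, it controls the growth of $q$ just outside $X$.

\begin{lemma}\label{lem:key}
If $n_j\le M$ and $q\in\mathcal T_{n_j}$, then
\[
 \|q\|_{X_{\delta_j}}\le C\big(\|S_jq\|_X+\|q\|_{m_j}\big).
\]
\end{lemma}
\begin{proof}
Write $n=n_j$. For bounded $n$ the weight $m_j$ is bounded below, so we may assume that $n$ is large. We regard $G$ as a periodic subset of $\RR^d$.

Fix $K$ from \eqref{cone}, and let $r_K=\max_{y\in K}|y|$. The grid spacing is at most $\pi/n$. So there is $A=A(K)$ such that, with $\theta=A/n\le1/2$, every translate of $\theta K$ meets $G$, and $\theta K\supset B(z,\delta_j)$ for some $z\in G$. Put $Qu(x)=S_ju(x+z)$. This operator is an average of translations by vectors in $\theta K$.

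\emph{Low frequencies.} Videnskii's inequality \cite[\S5.1]{BE} bounds the derivative of a trigonometric polynomial of degree $\lambda$, on a fixed interval, by $C\lambda^2$ times its maximum there. Apply it in the directions $a_i$. For $w\in\mathcal T_\lambda$ this gives $\max_K|\partial_iw|\le C\lambda^2\max_K|w|$. Take $\lambda=c\sqrt n$ with $c=c(K)$ small. Summing the Taylor series, we obtain
\[
 \max_K|w(\cdot+y)-w|\le\big(e^{C\lambda^2|y|}-1\big)\max_K|w|\le\tfrac12\max_K|w|,\qquad |y|\le3\theta r_K .
\]
Let $|w|$ attain its maximum over $K$ at $y^*$, and choose $y'\in G$ in $(1-\theta)y^*+\theta K\subset K$. Then $Qw(y')$ is an average of values of $w$ within distance $3\theta r_K$ of $y^*$. Hence
\[
 |w(0)|\le\max_K|w|\le2\max_{K\cap G}|Qw| .
\]
By the Hahn--Banach theorem there is a measure $\nu$ on $K\cap G$, of total variation at most $2$, with $w(0)=\int Qw\,d\nu$ for all $w\in\mathcal T_\lambda$. Put $\mathcal Nu(x)=\int Qu(x+y)\,d\nu(y)$. By translation invariance, $\mathcal N$ is the identity on $\mathcal T_\lambda$.

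\emph{The remaining frequencies.} Let $p=\lfloor1/\theta\rfloor$, $\Psi_0=1$, and
\[
 Z=(I-\mathcal N)\sum_{k=0}^p\Psi_kQ^k .
\]
The multiplier of $Z$ vanishes for $|\ell|\le c\sqrt n$. The multiplier $\zeta$ of $Q$ satisfies $|\zeta|\le1$ and $|1-\zeta|\le dAr_K|\ell|/n$. For $|\ell|>c\sqrt n$ we also have $\sqrt p\ge c(2A)^{-1/2}n/|\ell|$. Use Lemma~\ref{lem:flat} with $b=\max(1,dAr_K,\sqrt{2A}/c)$, which depends only on $K$. At these frequencies the multiplier of $Z$ has modulus at most
\[
 3|\Psi(\zeta)|+3\sum_{k>p}|\Psi_k|\le C/W_j(n/|\ell|).
\]
Therefore $\|Zq\|\le C\|q\|_{m_j}$.

\emph{Supports.} Every term of $I-Z$ contains a factor $Q$. Its other factors involve only translations in $K+p\theta K\subset2K$. Thus
\[
 q(x)=Zq(x)+\int S_jq(x+z+y)\,d\nu'(y),
\]
where $\nu'$ is a measure on $2K\cap G$ of total variation at most $C$. Let $x\in X_{\delta_j}$. Choose $x_0\in X$ with $|x-x_0|<\delta_j$, and $K$ with $x_0+3K\subset\Omega$. For this $K$, all points $x+z+y$ above lie in $(x_0+3K)\cap G\subset X$. Consequently, on $X_{\delta_j}$,
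\[
 |q(x)|\le\sum_K\Big(|Z_Kq(x)|+\int|\mathbf 1_XS_jq|(x+z_K+y)\,d|\nu_K'|(y)\Big).
\]
Taking $L^2$ norms completes the proof.
\end{proof}

Let $R_j(f)$ be the minimum value in \eqref{tik}, and let $R_{-1}(f)=\|f\|_X^2$. By (W2) these numbers are nonincreasing. Put $e_j=(R_{j-1}(f)-R_j(f))^{1/2}$.

\begin{lemma}\label{lem:level}
For every extension $u$ of $f$ and every $j\ge0$, we have $R_j(f)\le\|u\|_{m_j}^2$. Moreover $\sum_je_j^2=\|f\|_X^2$. If $n_j\le M$, then
\begin{equation}\label{vj}
 \|v_j\|_{W_j(\cdot/n_j)}\le Ce_j .
\end{equation}
\end{lemma}
\begin{proof}
For the first claim, test \eqref{tik} with the truncation of $u$ to $\mathcal T_{n_j}$, and recall that $m_j=1$ on $[n_j,\infty)$. Dominated convergence then gives $R_j(f)\to0$, which proves the second claim.

By Pythagoras' theorem in the least-squares problem \eqref{tik}, and since $m_j\le m_{j-1}$ for $j\ge1$,
\[
 \|g_j-g_{j-1}\|_X^2+\|g_j-g_{j-1}\|_{m_j}^2=\|f-g_{j-1}\|_X^2+\|g_{j-1}\|_{m_j}^2-R_j(f)\le e_j^2 .
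\]
For $q=S_j^{-1}(g_j-g_{j-1})$, Lemma~\ref{lem:key} and the first bound in \eqref{mult} give $\|q\|_{X_{\delta_j}}\le Ce_j$. The second bound in \eqref{mult} now gives \eqref{vj}.
\end{proof}

The $e_j$ are only square summable, so stability needs a further argument.

\begin{lemma}\label{lem:stable}
If $n_J\le M$, then $\|\E_Jf\|\le C\|f\|_X$. On the torus, $\E_J$ converges strongly to a stable linear extension map $\E$.
\end{lemma}
\begin{proof}
Let $A_jf=g_j|_X$ and $A_{-1}=0$. If $\mathcal G_j$ is the restriction map from $(\mathcal T_{n_j},\|\cdot\|_{m_j})$ to $L^2(X)$, then $I-A_j=(I+\mathcal G_j\mathcal G_j^*)^{-1}$ and $R_j(f)=\br{(I-A_j)f,f}$. Hence $D_k=A_k-A_{k-1}$ is positive semidefinite, and
\[
 \br{D_kf,f}=e_k^2\le R_{k-1}(f),\qquad f-A_jf=\sum_{k>j}D_kf .
\]
We extend functions on $X$ by zero. Let $\Pi_ju(x)$ be the mean of $u$ over $G\cap B(x,3\delta_j)$. Its multiplier has modulus at most $Cn_j/\br\ell$. For $k>j$ and $\phi\in L^2(G)$, the Cauchy--Schwarz inequality for $D_k$ and Lemma~\ref{lem:level} give
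\[
 |\br{D_kf,\Pi_j\phi}|\le e_kR_{k-1}\big((\Pi_j\phi)|_X\big)^{1/2}\le e_k\|\Pi_j\phi\|_{m_{k-1}}\le C2^{j-k}e_k\|\phi\| .
\]
So $F_j=|\Pi_j(f-A_jf)|$ satisfies $\|F_j\|\le C\sum_{k>j}2^{j-k}e_k$.

Write $U_j=\E_jf$, and let $O_j(x)$ be the mean of $|U_j-U_j(x)|$ over $G\cap B(x,3\delta_j)$. Since $W_k(t)\ge t$, \eqref{vj} gives
\[
 \|O_j\|\le C\delta_j\|U_j\|_{H^1}\le C\sum_{k\le j}2^{k-j}e_k .
\]
By Young's inequality, $\sum_{j\le J}(\|F_j\|^2+\|O_j\|^2)\le C\|f\|_X^2$.

If $x\in X_{2\delta_j}$, then $\Pi_j\mathbf 1_X(x)\ge\kappa$ by \eqref{dens}. Since $\mathbf 1_XU_j=A_jf$, it follows that
\[
 \kappa|U_j(x)|\le|\Pi_jA_jf(x)|+O_j(x)\le f^*(x)+F_j(x)+O_j(x),
\]
where $f^*$ is the Hardy--Littlewood maximal function on $G$. For any $x\in G$, either $U_J(x)=0$, or $U_J(x)=U_j(x)$ for the largest $j\le J$ with $x\in X_{2\delta_j}$. Therefore
\[
 |U_J|^2\le C\Big((f^*)^2+\sum_{j\le J}(F_j^2+O_j^2)\Big),
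\]
and the maximal theorem proves the bound.

If $f$ is the restriction of a trigonometric polynomial, then $\|v_j\|=O(2^{-j})$ by Lemma~\ref{lem:level}. Such $f$ are dense, so $\E_J$ converges strongly on the torus. The limit is an extension map because $A_Jf\to f$.
\end{proof}

We can now estimate all weights at once.

\begin{theorem}\label{thm:main}
Let $V:[1,\infty)\to[1,\infty)$ be nondecreasing with $\int_1^\infty t^{-2}\log V(t)\,dt<\infty$. At every level use the profile $W(t)=tV(4t)/V(4)$ for $t\ge1$, with $W=1$ on $[0,1]$. There is $C=C(\Omega,V)$ such that, for every weight $h$, every $f$, and every $J$ with $n_J\le M$,
\begin{equation}\label{main}
 \|\E_Jf\|_h\le C\|f\|_{h^\sharp,X},\qquad h^\sharp(x)=\sup_{t\ge1}\frac{h(t^2x)}{V(t)},
\end{equation}
provided $h^\sharp$ is finite. On the torus the same bound holds for $\E$.
\end{theorem}
\begin{proof}
Abbreviate $\E_J(u|_X)$ to $\E_Ju$. First let $t\ge2$, $\lambda\ge1$, $N=t^2\lambda$ and $u\in\mathcal T_\lambda$. Put $r_j=n_j/(t\lambda)$. Lemma~\ref{lem:level} gives $e_j\le\|u\|/W(n_j/(2\lambda))$, also for $j=0$. By \eqref{vj} and (W1),
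\[
 \|P_Nv_j\|\le\frac{C\|u\|}{W(t/r_j)\,W(r_jt/2)}\le\frac{C\min(r_j,1/r_j)}{W(t/2)}\|u\| .
\]
Summing over $j$, we get $\|P_N\E_Ju\|\le C\|u\|/W(t/2)$.

Now let $u$ be any extension of $f$. Split it into $P_{N/4}u$ and the parts with $N/4^{i+1}\le\br\ell<N/4^i$, $i\ge1$. Apply Lemma~\ref{lem:stable} to the first part, and the last bound with $t=2^i$ to the others. With the Cauchy--Schwarz inequality this gives
\[
 \|P_N\E_Jf\|^2\le C\sum_{i\ge0}2^{-i}\,V(2^{i+1})^{-2}\,\|P_{N/4^{i+1}}u\|^2 .
\]
For $y>0$ let $N$ be the least positive integer with $h(N)^2>y$, if there is one. The frequencies kept by $P_N$ are those with $h(\br\ell)^2>y$. Those kept by $P_{N/4^{i+1}}$ satisfy $h(4^{i+1}\br\ell)^2>y$. Integration in $y$ yields
\[
 \|\E_Jf\|_h^2\le C\sum_{i\ge0}2^{-i}\sum_\ell\frac{h(4^{i+1}\br\ell)^2}{V(2^{i+1})^2}|\hat u_\ell|^2\le C\|u\|_{h^\sharp}^2 .
\]
The bound for $\E$ follows from Fatou's lemma.
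\end{proof}

For $c,\sigma>0$ write $h_{c,\sigma}(x)=\exp(cx^\sigma)$. This weight corresponds to the Gevrey order $1/\sigma$.

\begin{corollary}[One operator for the usual smoothness classes]\label{cor}
Let $V(t)=\exp(t/\log^2(e+t))$. The operator $\E$ of Theorem~\ref{thm:main} has both of the following properties.
\begin{enumerate}
\item For every $s\ge0$, $\|\E f\|_{H^s}\le C_s\|f\|_{H^s(\Omega)}$.
\item For all $c>0$, $0<\sigma\le1$ and $0<\rho<\sigma/(1+2\sigma)$, $\|\E f\|_{h_{1,\rho}}\le C_{c,\sigma,\rho}\|f\|_{h_{c,\sigma},\Omega}$.
\end{enumerate}
\end{corollary}
\begin{proof}
For $h(x)=x^s$ we have $h^\sharp(x)=x^s\sup_tt^{2s}/V(t)$. For $h=h_{1,\rho}$ we have $\log h^\sharp(x)=\sup_t(t^{2\rho}x^\rho-t/\log^2(e+t))$. This is $O(x^{\sigma'})$ for every $\sigma'>\rho/(1-2\rho)$, and we may take $\sigma'<\sigma$.
\end{proof}

\section{Optimality of the method}

In this section $G=\TT^d$.

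\subsection{The price of adaptation in the Sobolev scale}
The lower bound is reduced to a half-line. We average over dilations, a standard way to obtain invariant operators, and then find two different measures with the same moments.

\begin{lemma}\label{lem:line}
Suppose that a linear extension map satisfies $\|\E f\|_{H^k}\le CL_k\|f\|_{H^k(\Omega)}$ for all integers $k\ge0$. Put $B_k=Cd^{k/2}L_k$. Then there is a linear map $T:C_c^\infty(\RR)\to L^2(\RR)$ that commutes with positive dilations and satisfies
\begin{equation}\label{T}
 Tv=v\ \text{ on }\RR_-,\qquad \|Tv\|_2\le B_0\|v\|_{L^2(\RR_-)},\qquad \|(Tv)^{(k)}\|_2\le B_k\|v^{(k)}\|_2\quad(k\ge1).
\end{equation}
\end{lemma}
\begin{proof}
By Rademacher's theorem, $\partial\Omega$ has a tangent plane at some point. Take orthonormal coordinates $y=(y_1,y')$ centred there, such that $\mathbf 1_\Omega(ry)\to\mathbf 1_{\{y_1<0\}}$ almost everywhere as $r\to0$.

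For $w\in C_c^\infty(\RR^d)$ and small $r$, put $T_rw(y)=\E(w(\cdot/r)|_\Omega)(ry)$ on the Euclidean ball of radius $1/r$, and $T_rw=0$ outside it. By scaling, $\|T_rw\|_2\le B_0\|w\|_{L^2(\Omega/r)}$. Also, the $L^2$ norm of $\partial_1^kT_rw$ on the ball is at most $B_k(\|\nabla^kw\|_2+r^k\|w\|_2)$. Take weak limits along an ultrafilter as $r\to0$. We obtain a linear map $T_0$ with $T_0w=w$ on $\{y_1<0\}$ and
\[
 \|T_0w\|_2\le B_0\|w\|_{L^2(y_1<0)},\qquad \|\partial_1^kT_0w\|_2\le B_k\|\nabla^kw\|_2 .
\]
If $d>1$, take a real $\phi\in C_c^\infty(\RR^{d-1})$ with $\|\phi\|_2=1$, and put $\phi_R=R^{-(d-1)/2}\phi(\cdot/R)$. Then $\|\nabla^k(v\otimes\phi_R)\|_2\to\|v^{(k)}\|_2$ as $R\to\infty$. So a weak limit of the maps $v\mapsto\int T_0(v\otimes\phi_R)(\cdot,y')\phi_R(y')\,dy'$ satisfies \eqref{T}.

The linear maps that satisfy \eqref{T} therefore form a nonempty convex set. It is compact for pointwise weak convergence. Conjugations by dilations are commuting continuous affine maps of this set into itself. By the Markov--Kakutani theorem they have a common fixed point.
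\end{proof}

\begin{lemma}\label{lem:moments}
Given $T$ as in Lemma~\ref{lem:line}, there is $\psi\in L^2(\RR_-)$ such that, for all $k\ge0$,
\[
 \|y^k\psi\|_2\le B_k,\qquad \int_{-\infty}^0y^k\psi(y)\,dy=\int_0^1y^k\,dy .
\]
\end{lemma}
\begin{proof}
By \eqref{T}, each $Tv$ is smooth, and $\Lambda v:=\int_0^1Tv\,dy=\int_{-\infty}^0\psi v\,dy$ for some $\psi$ with $\|\psi\|_2\le B_0$. Let $k\ge1$. If $g\in C_c^\infty(-\infty,0)$, then $Tg$ vanishes to infinite order at $0$, and Taylor's formula gives
\begin{equation}\label{La}
 |\Lambda g|\le\|(Tg)^{(k)}\|_2\le B_k\|g^{(k)}\|_2 .
\end{equation}
Since $T$ is continuous in $L^2$ and commutes with dilations, it commutes with $y\,d/dy$. Hence it commutes with $y^k(d/dy)^k$, which is a polynomial in $y\,d/dy$. Thus, for all $v\in C_c^\infty(\RR)$,
\begin{equation}\label{Lb}
 |\Lambda(y^kv^{(k)})|=\Big|\int_0^1y^k(Tv)^{(k)}\,dy\Big|\le B_k\|v^{(k)}\|_2 .
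\end{equation}
Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. Given $g\in C_c^\infty(-\infty,0)$, let $v$ be the solution of $v^{(k)}=y^{-k}g$ that vanishes on $[0,\infty)$. To the left of the support of $g$ it is a polynomial of degree less than $k$. For large $R$, therefore,
\[
 y^k\big(v\,\chi(\cdot/R)\big)^{(k)}=g+g_R,
\]
where $g_R$ is supported in $[-2R,-R]$ and $g_R^{(i)}=O(R^{k-1-i})$. Both $\|y^{-k}g_R\|_2$ and $\|g_R^{(k)}\|_2$ are $O(R^{-1/2})$. Apply \eqref{Lb} to $v\,\chi(\cdot/R)$ and \eqref{La} to $g_R$, and let $R\to\infty$. This gives $|\Lambda g|\le B_k\|y^{-k}g\|_2$. By duality, $\|y^k\psi\|_2\le B_k$.

Finally let $k\ge0$ and $w=y^k\chi$. The smooth function $Tw$ equals $y^k$ on $(-1,0)$, so $Tw(y)=y^k+O(|y|^{k+1})$ near $0$. Hence
\[
 T\big(y^k\chi(\cdot/R)\big)(y)=R^k(Tw)(y/R)\longrightarrow y^k
\]
uniformly on $[0,1]$. Integrating, and using $y^k\psi\in L^1$, we obtain the moment identity.
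\end{proof}

\begin{theorem}\label{thm:DC}
Let $(L_k)_{k\ge0}$ be nondecreasing and log-convex, with $L_0=1$. The following are equivalent.
\begin{enumerate}
\item There are a linear extension map and a constant $C$ such that $\|\E f\|_{H^k}\le CL_k\|f\|_{H^k(\Omega)}$ for all $f$ and all integers $k\ge0$.
\item $\sum_{k\ge1}L_k^{-1/(2k)}<\infty$.
\end{enumerate}
If they hold, the operator of Theorem~\ref{thm:main} with $V(t)=\sup_kt^{2k}/L_k$ has property 1.
\end{theorem}
\begin{proof}
Assume 2. For a log-convex sequence with $N_0=1$, the conditions $\sum N_k^{-1/k}<\infty$ and $\int_1^\infty t^{-2}\log\sup_k(t^k/N_k)\,dt<\infty$ are equivalent \cite[Theorem~19.11]{Rudin}. With $N_k=\sqrt{L_k}$, this shows that Theorem~\ref{thm:main} applies to $V$. For $h(x)=x^k$ we have $h^\sharp\le L_kh$, which proves 1.

Assume 1, and take $\psi$ from Lemma~\ref{lem:moments}. The signed measure $(\mathbf 1_{\RR_-}\operatorname{Re}\psi-\mathbf 1_{[0,1]})\,dy$ is nonzero, and all its moments vanish. After the substitution $x=1-y$, its positive and negative parts are two different measures on $[0,\infty)$ with the same moments $\mu_k$. For $k\ge1$,
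\[
 \mu_k\le1+\int(1+|y|)^k|\psi|\,dy\le1+\|(1+|y|)^{k+1}\psi\|_2\le C_1^kL_{k+1}.
\]
Carleman's criterion for the Stieltjes problem \cite[Chapter~4]{Schm} says that a positive measure on $[0,\infty)$ is determined, among such measures, by its moments if $\sum\mu_k^{-1/(2k)}=\infty$. Hence $\sum L_{k+1}^{-1/(2k)}<\infty$. With $\alpha_k=L_{k+1}^{-1/(2k+2)}$ this reads $\sum\alpha_k^{1+1/k}<\infty$. Since $\alpha_k\le2\alpha_k^{1+1/k}+2^{-k}$, statement 2 follows.
\end{proof}

\subsection{The price of stability for Gevrey and analytic functions}

\begin{theorem}\label{thm:gevrey}
Let $0<\sigma\le1$.
\begin{enumerate}
\item Let $\rho=\sigma/(1+2\sigma)$. There is a stable linear extension map of the form \eqref{method}, depending only on $\Omega$ and $\sigma$, such that for each $c>0$ there are $c',C>0$ with
\begin{equation}\label{gev}
 \|\E f\|_{h_{c',\rho}}\le C\|f\|_{h_{c,\sigma},\Omega}.
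\end{equation}
For $\sigma=1$, if $f$ is real analytic in a neighbourhood of $\overline\Omega$, then the Fourier coefficients of $\E f$ are $O(\exp(-c_f|\ell|^{1/3}))$ for some $c_f>0$.
\item Let $\rho>\sigma/(1+2\sigma)$ and $c,c',C>0$. No extension map, linear or not, satisfies both \eqref{gev} and $\|\E f\|\le C\sup_\Omega|f|$ for all restrictions $f$ of trigonometric polynomials. In particular, no stable map satisfies \eqref{gev}.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} Put $\lambda_j=n_j^{1/(1+\sigma)}$ and $p_j=n_j/\lambda_j$, so that $p_j=\lambda_j^\sigma=(n_jp_j)^\rho$. With $\alpha=\eta_0/4$, take
\[
 W_j(t)=\max(1,t)\exp\big(\alpha(n_jt)^\rho\,\mathbf 1_{\{t>p_j\}}\big).
\]
Condition (W1) is clear. Condition (W2) holds because the exponent in $W_j(n_j/x)$ is $\alpha(n_j^2/x)^\rho\mathbf 1_{\{x<\lambda_j\}}$. Condition (W3) holds because
\[
 \int_{p_j}^\infty\alpha(n_jt)^\rho t^{-2}\,dt=\frac{\alpha}{1-\rho}\le\frac{\eta_0}2 .
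\]
So $\E$ is stable by Lemma~\ref{lem:stable}.

For $x<\lambda_j$ we have $m_j(x)\le e^{-\alpha p_j}$. By Lemma~\ref{lem:level}, every extension $u$ of $f$ gives
\begin{equation}\label{Rj}
 R_j(f)^{1/2}\le e^{-\alpha p_j}\|u\|+\|P_{\lambda_j}u\| .
\end{equation}
Hence $R_j(f)^{1/2}\le2e^{-2c'p_j}\|f\|_{h_{c,\sigma},\Omega}$, where $c'=\frac12\min(\alpha,c)$. Treating $x\le n_jp_j$ and $x>n_jp_j$ separately, we see that $h_{c',\rho}(x)\le e^{c'p_j}W_j(x/n_j)$. By \eqref{vj},
\[
 \|v_j\|_{h_{c',\rho}}\le Ce^{c'p_j}R_{j-1}(f)^{1/2}.
\]
Since $2p_{j-1}\ge\sqrt2\,p_j$, these bounds are summable, and \eqref{gev} follows.

Now let $\sigma=1$, and let $f$ be analytic near $\overline\Omega$. For each $k\ge1$ there is a cutoff $\chi_k$, equal to $1$ on $\Omega$ and supported in a fixed small neighbourhood, with $|\partial^\gamma\chi_k|\le(Ck)^{i}$ for derivatives of order $i\le k$ \cite[\S1.4]{Hor}. Then $u=\chi_kf$ has $\|u\|\le C_f$ and $\|u\|_{H^k}\le(C_fk)^k$. For large $j$, the choice $k=\lfloor\lambda_j/(eC_f)\rfloor$ gives $\|P_{\lambda_j}u\|\le e^{-k}$. The extension in \eqref{Rj} may depend on $j$, and here $\lambda_j=p_j$. So the same summation applies with some $c'=c_f>0$.

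\emph{Part 2.} We construct functions that are bounded on $\Omega$ and grow very fast just outside it. Let $\omega=\max_{\overline\Omega}x_1$, attained at $x^0$. For an integer $\mu\ge2$, consider the shifted and normalized Fej\'er kernel
\[
 q(y)=\frac{\cos^2(\mu y/2)\,\sin^2(\pi/(2\mu))}{\sin^2(\pi/(2\mu)-y/2)} .
\]
It has degree $\mu-1$. It satisfies $0\le q\le3$ everywhere, and $q\le1$ outside $(0,2\pi/\mu)+2\pi\ZZ$. Moreover $q(0)=1$, $q'(0)=\cot(\pi/(2\mu))\ge\mu/2$, and $|q''|\le3\mu^2$ by Bernstein's inequality. So $q(y)\ge1+\mu y/4$ for $0\le\mu y\le1/6$.

Fix an integer $\mu_0\ge2$ with $\omega+2\pi/\mu_0<\pi$. For a large integer $t$, put
\[
 \mu=\mu_0\lceil t^{1/\sigma-1}\rceil,\qquad r=\frac{\log^4t}{t^2\mu},\qquad N=\frac tr,\qquad u(x)=\mathsf T_t\big(q(x_1-\omega)\big),
\]
where $\mathsf T_t$ is the Chebyshev polynomial. Then $u\in\mathcal T_{t\mu}\subset\mathcal T_N$, $|u|\le1$ on $\Omega$, and $|u|\le6^t$ everywhere. Hence $\|u\|_{h_{c,\sigma}}\le e^{Ct}$. Let $x^1=x^0+(r,0,\dots,0)$. Since $\mathsf T_t(1+\xi)\ge\frac12e^{t\sqrt\xi}$ for $0\le\xi\le1$,
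\begin{equation}\label{big}
 u(x^1)\ge\tfrac12\exp\big(\tfrac12\log^2t\big).
\end{equation}
Also $N\ge t^{2+1/\sigma}/\log^4t$, so the assumption on $\rho$ gives $N^\rho/t\to\infty$.

Suppose that $\E$ has both properties. Let $v$ be the truncation of $\E(u|_\Omega)$ to $\mathcal T_N$, and put $w=u-v\in\mathcal T_N$. Then
\[
 \|v\|_\infty\le CN^{d/2},\qquad \|w\|_\infty\le7^t,\qquad \|w\|_\Omega\le Ce^{Ct-c'N^\rho}.
\]
Let $w_p$ be the Taylor polynomial of $w$ at $x^0$ of degree less than $p=At$, where the integer $A$ is chosen below. Bernstein's inequality gives
\[
 |w-w_p|\le7^t(dNr)^p/p!\le7^t(ed/A)^p\qquad\text{on }\overline{B(x^0,r)}.
\]
As $\Omega$ is Lipschitz, $\Omega\cap B(x^0,r)$ contains a cube of side comparable to $r$. Expand $w_p$ in Legendre polynomials on this cube. This bounds $|w_p(x^1)|$ by $C_2^p$ times the root mean square of $w_p$ over the cube, with $C_2=C_2(\Omega)\ge1$. Therefore
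\[
 |w(x^1)|\le C\,C_2^{At}\Big(r^{-d/2}e^{Ct-c'N^\rho}+7^t(ed/A)^{At}\Big).
\]
Choose $A$ with $7(C_2ed/A)^A<1$. The right side tends to $0$ as $t\to\infty$. Thus $u(x^1)\le CN^{d/2}+1$, which grows only like a power of $t$. This contradicts \eqref{big}.
\end{proof}

\begin{remark}\leavevmode
\begin{enumerate}
\item \textbf{A single bad function.} For a stable linear map, part 2 and the Banach--Steinhaus theorem give one function $f$ with $\|f\|_{h_{c,\sigma},\Omega}<\infty$ such that the coefficients of $\E f$ are not $O(\exp(-|\ell|^\rho))$ for any $\rho>\sigma/(1+2\sigma)$.
\item \textbf{Fixed exponential weights.} The weighted generalized inverse for $h_{c,\sigma}$ satisfies \eqref{gev} with $\rho=\sigma$ and $c'=c$. By part 2 it is not stable: its extensions can be arbitrarily large in $L^2$ compared with $\sup_\Omega|f|$.
\end{enumerate}
\end{remark}

\section{Numerical realization from noisy uniform samples}

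Let $G$ be the grid, and let data $f^\epsilon$ on $X$ satisfy $\|f^\epsilon-f\|_X\le\epsilon$. This holds if each sample has error at most $\epsilon$. Take $V$ from Corollary~\ref{cor} and the profile $W$ from Theorem~\ref{thm:main}. Problem \eqref{tik} is then a Tikhonov problem for the usual Fourier extension matrix with a diagonal weight. Formula \eqref{method} needs only fast Fourier transforms and a mask.

We apply \eqref{tik} to $f^\epsilon$ and stop by the discrepancy principle. Let $J$ be the first level with $n_J\le M$ and
\[
 \|f^\epsilon-g_J\|_X\le2\epsilon .
\]
If there is none, let $J$ be the last level with $n_J\le M$. The output is the trigonometric polynomial $U=\E_Jf^\epsilon$. It depends only on the grid, the sample set, the data and $\epsilon$.

\begin{theorem}\label{thm:disc}
Let $s>d/2$, $\|f\|_{H^s(\Omega)}\le E$, $0\le\epsilon\le E$ and $M\ge M_0(\Omega,s)$. Then, with $C=C(\Omega,s)$,
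\[
 \|U\|_{H^s}\le CE,\qquad
 \|U-f\|_{H^q(\Omega)}\le C\big(EM^{q-s}+E^{q/s}\epsilon^{1-q/s}\big),\qquad 0\le q<s .
\]
\end{theorem}
\begin{proof}
Let $F$ extend $f$ to the torus with $\|F\|_{H^s}\le E$, and let $u$ be its trigonometric interpolant on the grid. Since $s>d/2$, the aliasing formula and the Cauchy--Schwarz inequality give $\|u\|_{H^s}\le CE$. By Theorem~\ref{thm:main}, $\|\E_J(f|_X)\|_{H^s}\le CE$.

We have $W(t)\ge c_st^s$ and $0\le I-A_j\le I$. Lemma~\ref{lem:level} therefore gives
\begin{equation}\label{res}
 \|f^\epsilon-A_jf^\epsilon\|_X\le\epsilon+\|u\|_{m_j}\le\epsilon+CEn_j^{-s}.
\end{equation}
If $J\ge1$, the stopping test failed at level $J-1$, so $\epsilon n_J^s\le CE$. For $J=0$ this holds because $\epsilon\le E$. By \eqref{vj}, applied to the noise,
\[
 \|\E_J(f^\epsilon-f|_X)\|_{H^s}\le C\epsilon\sum_{j\le J}n_j^s\le CE .
\]
This proves the first bound.

Put $w=U-F$. Then $\|w\|_{H^s}\le CE$. The stopping rule and \eqref{res} give $\|w\|_X\le3\epsilon+CEM^{-s}$. The fill distance of $X$ in $\Omega$ is $O(1/M)$. For $s>d/2$ and $M\ge M_0$, the sampling inequality on Lipschitz domains \cite[Theorem~4.1]{ALT} then states that
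\[
 \|w\|_{L^2(\Omega)}\le C\big(\|w\|_X+M^{-s}\|w\|_{H^s}\big).
\]
So $\|w\|_{L^2(\Omega)}\le C(\epsilon+EM^{-s})$. Let $\tilde w=\E(w|_\Omega)$, with $\E$ from Corollary~\ref{cor}. By H\"older's inequality,
\[
 \|w\|_{H^q(\Omega)}\le\|\tilde w\|^{1-q/s}\|\tilde w\|_{H^s}^{q/s}\le C(\epsilon+EM^{-s})^{1-q/s}E^{q/s}.\qedhere
\]
\end{proof}

Neither error term can be improved in order, even if $s$ and $E$ are known. Indeed, zero data are consistent with a bump of width comparable to $1/M$ between grid points. For $\epsilon>0$ they are also consistent with $\epsilon e^{i\lambda x_1}$, where $\lambda=\lfloor(E/\epsilon)^{1/s}\rfloor$.

\section{Conclusions and remarks}
For Lipschitz domains with closure inside the box, we have obtained the following picture.
\begin{itemize}
\item A weighted generalized inverse with a fixed weight saturates. A dyadic family of weighted least-squares problems gives a stable linear extension that preserves every Sobolev order $s\ge0$. For $s>d/2$ this persists for noisy uniform samples.
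\item For linear methods, the attainable log-convex losses in $H^k$ are exactly those with $\sum L_k^{-1/(2k)}<\infty$, and the multilevel method attains each of them. We have not determined the corresponding criterion for nonlinear methods.
\item In the Gevrey scale, stability costs exactly two orders in the sense of \eqref{gev}, for linear and nonlinear methods alike. For analytic functions the sharp exponent of coefficient decay is $1/3$.
\item The analysis allows errors in the data but assumes exact arithmetic. We make no claim about rounding errors in \eqref{tik}, running time or the size of the constants, and we report no numerical tests.
\end{itemize}

\end{document}
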